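# Minimax Estimation under Heterogeneous Corruption with Fixed and Time-Varying Impact Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated and crowdsourced systems pool observations from clients that are not equally reliable. In a basic model, the observation of client $i$ is replaced by an outlier with a known probability $\lambda_i$. For Gaussian mean estimation and linear regression in dimension $d$, the best known bounds on the minimax squared error differ by a factor $\sqrt d$. We close this gap for every vector of corruption rates, throughout the range in which the error is below a constant. The answer depends on what the adversary sees. If outliers may depend on the clean observations, the known upper bound is tight and fixed client weights attain it. If they may not, we obtain a different optimal rate, attained with weights that change between rounds. The largest ratio between the two rates has order $\min\{\sqrt d,\log(n/d)\}$. For a simple profile of corruption rates, they grow as $\log d$ and $\log^* d$, respectively.

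## I. Introduction

Phones, sensors and human annotators supply data of very different quality. A server often knows which sources deserve more confidence, although it cannot tell which individual reports are wrong. It must then decide how much influence each source should have.

Talaei and Izadi [1] express this decision through *impact factors*. These are aggregation weights that reflect reliability, may change from round to round, and may become zero. They study privacy and convergence under such weights. We borrow their term for similar weights in minimax estimation with adversarial outliers, which they do not consider.

When all clients have the same corruption rate $\lambda$, the problem is Huber's contamination model [2]. The optimal squared error is then of order $d/n+\lambda^2$, both for a Gaussian mean [3] and for linear regression [4]. Chaudhuri, Li and Courtade [5] introduced known, unequal rates $\lambda_1\le\dots\le\lambda_n$. They found the minimax rate for bounded distributions and for univariate Gaussians. For multivariate Gaussian means and for regression, their upper bound has order

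$$
\min_{i\le n}\left\{\frac di+\lambda_i^2\right\}, \tag{1}
$$

which corresponds to discarding the clients above a threshold. Their lower bound matches it only within a factor $\sqrt d$. To our knowledge, this gap has remained open. Related work treats contaminated batches under federated privacy constraints [6].

Two other lines of research bear on the question. List-decodable and semi-verified learning use unreliable data to produce candidates, and a few trusted observations to choose among them [7], [8]. The second line compares adversaries that see the clean sample with adversaries that do not. With a common rate, the two are equivalent after a polynomial increase in sample size [9], [10], although their sample complexities differ for mean testing [11]. For the two estimation problems studied here, a common rate gives the same error order against both. We show that unequal rates do not.

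Our contributions, each valid for both mean estimation and regression, are the following.

- Against an adaptive adversary, we prove that (1) is optimal up to a universal constant.
- Against an oblivious adversary, we determine the optimal error up to a universal constant. The estimator shortens a list of candidates over several rounds, using different impact factors in each.
- We show that the ratio of the two errors is $O(\min\{\sqrt d,\log(n/d)\})$, and that this order is attained.

Section II collects preliminaries, and Section III presents the threat model and one round of the scheme. Sections IV and V analyze fixed and time-varying impact factors. Section VI evaluates the rates in three scenarios, and Section VII concludes.

## II. Preliminaries

The letters $c,C$ denote positive universal constants that may change between occurrences. Constants with subscripts are fixed. We write $\asymp$ for equality up to universal factors. The standard Gaussian density in any dimension is $\varphi$, and $\Phi$ is the univariate distribution function.

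### A. Estimation Models

For an unknown $\theta\in\mathbb R^d$, a clean observation has law $P_\theta$ and density $\pi_\theta$.

- **Mean estimation:** $P_\theta=\mathcal N(\theta,I)$. Put $\Psi(x)=e^x$.
- **Linear regression:** $P_\theta$ is the law of $(w,y)$, where $w\sim\mathcal N(0,I)$ and $y=\langle w,\theta\rangle+\xi$ with independent $\xi\sim\mathcal N(0,1)$. Put $\Psi(x)=1+x$.

Known covariances and noise levels reduce to these cases by rescaling. In both models,

$$
\mathrm{KL}(P_\theta\|P_{\theta'})=\tfrac12\|\theta-\theta'\|^2,\qquad \mathrm{TV}(P_\theta,P_{\theta'})\le\tfrac12\|\theta-\theta'\|. \tag{2}
$$

### B. Probabilistic Tools

We use the following standard facts [15]–[17]. Here $g$ is a standard Gaussian vector.

1. *Sudakov's inequality.* If $q$ points $z_a$ are pairwise at least $r$ apart, then $\mathbb E\max_a\langle g,z_a\rangle\ge cr\sqrt{\log q}$.
2. *Gaussian concentration.* If $F$ is $L$-Lipschitz, then $\operatorname{Var}F(g)\le L^2$ and $\mathbb Ee^{F(g)}\le e^{\mathbb EF(g)+L^2/2}$.
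3. *Uniform deviations.* For $N$ i.i.d. observations and a class of VC dimension $v$, with probability at least $1-\beta$ all empirical frequencies are within $C\sqrt{(v+\log(1/\beta))/N}$ of their means. The class given by a fixed Boolean combination of $p$ halfspaces in $\mathbb R^r$ has VC dimension at most $Crp^2$.
4. *Maurey's lemma.* If a set lies in a ball of radius $r$, every point of its convex hull is within $r/\sqrt m$ of an average of $m$ of its elements, with repetitions allowed.
5. *Hellinger distance.* The quantity $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products, and $\mathrm{TV}\le\mathrm{Hel}$.

We also need a form of Assouad's lemma.

**Lemma 1 (Hypercube bound).** *Let $\theta$ be uniform on $\prod_l\{\pm\gamma_l\}$, and put $\rho^2=\sum_l\gamma_l^2>0$. Suppose the data laws at any two vertices differing in one sign are within total variation $1/50$. Then every randomized estimator satisfies $\Pr(\|\hat\theta-\theta\|^2\ge\rho^2/20)\ge0.44$.*

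*Proof.* Each nonzero coordinate receives the wrong sign with probability at least $0.49$. Thus $U=\rho^{-2}\sum_l\gamma_l^2\mathbf 1\{\text{sign } l\text{ is wrong}\}$ lies in $[0,1]$ and has mean at least $0.49$. Hence $\Pr(U\ge0.05)\ge0.44$. Finally, $\|\hat\theta-\theta\|^2\ge\rho^2U$. ∎

## III. Priority-Based Screening under Heterogeneous Corruption

### A. Threat Model and Design Goals

Let $0\le\lambda_1\le\dots\le\lambda_n\le1$ be known, with $\lambda_1<1$. Draw $X_i\sim P_\theta$ and $B_i\sim\mathrm{Bernoulli}(\lambda_i)$, all independently. The server receives $Z_i=X_i$ if $B_i=0$, and an outlier otherwise. Both of the following adversaries know $\theta$.

- An **adaptive** adversary chooses the outliers after seeing all the $X_i$ and $B_i$.
- An **oblivious** adversary chooses laws $Q_i$, from which the outliers are drawn independently of everything else. The $Z_i$ are then independent, with laws $(1-\lambda_i)P_\theta+\lambda_iQ_i$.

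Let $R_{\rm ad}$ and $R_{\rm ob}$ be the corresponding minimax errors. Each is the infimum of the $r$ for which some estimator satisfies $\Pr(\|\hat\theta-\theta\|^2>r)\le1/5$ for every $\theta$ and every adversary of that kind. Clearly $R_{\rm ob}\le R_{\rm ad}$. Our goal is to determine both, truncated at $1$. We impose no limit on computation.

Define effective rates $t_i\in[0,\infty]$ and a function $f$ by

$$
\Psi(t_i)=\frac1{1-\lambda_i},\qquad f(q)=\min_{i\le n}\left\{\frac qi+t_i^2\right\}. \tag{3}
$$

The function $f(q)$ is nondecreasing and $f(q)/q$ is nonincreasing. We have $t_i\ge\lambda_i$, and $t_i\le2\lambda_i$ when $\lambda_i\le1/2$. So $f(d)$ is within a factor $4$ of (1) whenever (1) is at most $1/4$.

### B. Proposed Screening Scheme

An adversary can add mass to any region, but about a fraction $1-\lambda_i$ of the clean mass remains there. We therefore reject a parameter when some region holds too little data. As in minimum-distance estimation [12], the regions come from comparisons between candidates.

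Let $E$ be a linear subspace, and let $z_1,\dots,z_M\in E$ be distinct *sites*. Their *cells* are the disjoint sets

$$
A_a=\{x:\|x-z_a\|<\|x-z_b\|\ \ \forall b\ne a\}
$$

in mean estimation, and

$$
A_a=\{(w,y):|y-\langle w,z_a\rangle|<|y-\langle w,z_b\rangle|\ \ \forall b\ne a\}
$$

in regression. Many separated candidates together demand more mass than the data can supply.

**Lemma 2 (Total mass of cells).** *Let $M\ge2$ and $0<\Delta\le1$. Suppose $\nu_1,\dots,\nu_M$ are within distance $1$ of $E$, and their projections $z_a=\Pi_E\nu_a$ are pairwise at least $\Delta$ apart. Then*

$$
\sum_aP_{\nu_a}(A_a)\ge\Psi\big(c\Delta\sqrt{\log M}\big).
$$

For means, this sum is the Wills functional, whose relation to metric entropy is known [13], [14]. The counting of distant sites below follows the idea of [8]. We prove both cases for completeness.

*Proof for mean estimation.* The cells depend only on $\Pi_Ex$, so the sum equals $\int\max_a\varphi(x-z_a)\,dx$. Call it $e^\omega$. We must show that $\log M\le C\omega^2/\Delta^2$.

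If $q$ sites lie within distance $r$ of a point $z$, then Jensen's and Sudakov's inequalities give

$$
\omega\ge\mathbb E\max_a\langle g,z_a-z\rangle-r^2/2\ge c\Delta\sqrt{\log q}-r^2/2, \tag{4}
$$

where the maximum is over those sites.

Suppose $\omega\le1/2$. Two sites at distance $r$ give $e^\omega\ge2\Phi(r/2)$. Since $e^{1/2}<2$, the diameter of the sites is at most $C\omega$, and (4) finishes the proof.

Suppose $\omega>1/2$. Put $q_0=\lceil2e^\omega\rceil+1$ and $r^2=8\log(2q_0)\le C\omega$. If $q_0$ sites were pairwise at least $r$ apart, each of their own $q_0$ cells would have mass at least $1-q_0e^{-r^2/8}=1/2$. This would give $e^\omega\ge q_0/2$, which is false. So fewer than $q_0$ balls of radius $r$ cover the sites. Applying (4) in each ball gives $\log M\le\log q_0+C\omega^2/\Delta^2\le C\omega^2/\Delta^2$. ∎

*Proof for regression.* Under $P_{\nu_a}$, the residual $y-\langle w,z_a\rangle$ is a centered Gaussian with variance in $[1,2]$, independent of $\Pi_Ew$. Condition on $\Pi_Ew$ and sort the numbers $\langle w,z_a\rangle$. The two unbounded half-cells contribute $1/2$ each. A gap of length $\gamma$ between consecutive numbers contributes at least $2\Phi(\gamma/\sqrt8)-1\ge c\min\{\gamma,1\}$. Hence the sum is at least $1+cG$, where

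$$
G=\mathbb E\sum_{\text{gaps }\gamma}\min\{\gamma,1\}.
$$

Let $W$ be the range of the numbers $\langle w,z_a\rangle$. Its Lipschitz constant is the diameter of the sites, which is at most $\sqrt{\pi/2}\,\mathbb EW$. Thus $\mathbb EW^2\le C(\mathbb EW)^2$. The Paley–Zygmund and Sudakov inequalities give

$$
G\ge\mathbb E\min\{W,1\}\ge c\min\{1,\Delta\sqrt{\log M}\}.
$$

It therefore suffices to prove $\log M\le C\Lambda^2/\Delta^2$ for $\Lambda=1+G$. Note that $\Lambda$ is the expected length of the union of the unit intervals centered at the $\langle w,z_a\rangle$. Translating all sites does not change it.

We use a second-moment bound. Consider a random family of $T$ intervals of length $\ell$. Let $J$ bound the number of ordered pairs of centers within distance $\ell$, including diagonal pairs. Two applications of Cauchy–Schwarz give

$$
\mathbb E[\text{length of the union}]\ge\ell(\mathbb ET)^2/\mathbb EJ. \tag{5}
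$$

For $q$ sites pairwise at least $r$ apart, (5) with $\ell=1$ gives $\Lambda\ge\min\{q,r\}/2$. Consequently,

$$
r>2\Lambda\quad\Longrightarrow\quad q\le2\Lambda. \tag{6}
$$

Next consider $b$ sites that are pairwise at least $r$ apart and lie in a ball of radius $2r$. Translate the ball to the origin. Form $q=\lfloor\sqrt b\rfloor$ disjoint groups of $q$ sites, and write $w=(w'+w'')/\sqrt2$ with independent standard Gaussians $w',w''$.

Order the sites of one group. The expected maximum of $\langle w',z\rangle/\sqrt2$ over successive prefixes starts at $0$, increases by at most $2r$ per step, and ends at or above $cr\sqrt{\log q}$. Each of these maxima has standard deviation at most $2r$. So, for every $u\in[0,cr\sqrt{\log q}]$, the maximizer $z$ over a suitable prefix depends only on $w'$ and satisfies $\mathbb E|\langle w,z\rangle-u|\le6r$.

Select such a site in each group. In expectation, at least $q/2$ of the selected values $\langle w,z\rangle$ lie within $12r$ of $u$. Put $\ell=\min\{1,r\}$. Given $w'$, the difference of two selected values is Gaussian with standard deviation at least $r/\sqrt2$. They are therefore within $\ell$ of each other with probability at most $2\ell/r$. By (5), the expected covered length inside $(u-13r,u+13r)$ is at least

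$$
\frac{\ell q^2/4}{q+2q^2\ell/r}\ge\frac{\min\{q,r\}}{12}.
$$

Summing over the multiples $u$ of $26r$ gives $\Lambda\ge c\min\{q,r\}\sqrt{\log q}$. Hence

$$
\log b\le C\big(\Lambda^2/r^2+\log(2\Lambda)\big). \tag{7}
$$

Finally, start with all sites and pass successively to maximal subsets with separations $2\Delta,4\Delta,\dots$, stopping once the separation exceeds $2\Lambda$. The step from separation $r$ to $2r$ reduces the logarithm of the cardinality by at most the right side of (7). With (6), this yields

$$
\log M\le C\Lambda^2/\Delta^2+C\log(2\Lambda)\log(4\Lambda/\Delta)\le C\Lambda^2/\Delta^2.\qquad∎
$$

**One round.** A round has integer parameters $1\le s\le k$. Informally, it reduces the complexity of the candidate set from $k$ to below $s$. Put

$$
\delta^2=\frac{f(k2^s)}s,\qquad M=\lfloor e^{s/100}\rfloor+1,\qquad m=(864s^2)^2,
$$

and assume $\delta^2\le1/8$. Let $\iota$ attain the minimum defining $f(k2^s)$. Choose, independently of the data, a set $S\subseteq\{1,\dots,\iota\}$ of size $N=\lfloor\iota/(2s^2)\rfloor$. Since $\iota\ge k2^s/(s\delta^2)$ and $2^s/s^3\ge1/4$, we have $N\ge1$ and

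$$
t_\iota\le\delta\sqrt s,\qquad N\ge\frac{k2^s}{4s^3\delta^2}. \tag{8}
$$

The round assigns impact factors $p_i=\mathbf 1\{i\in S\}/N$ and forms the aggregate $\hat P(A)=\sum_ip_i\mathbf 1\{Z_i\in A\}$.

It also receives a family $\mathcal E$ of subspaces. Either $k=d$ and $\mathcal E=\{\mathbb R^d\}$, or $\mathcal E$ has at most $e^{kmM}$ members, each of dimension at most $M$. Let $\mathcal A$ contain all cells generated by $M$ sites in a member of $\mathcal E$. With $\eta=C_0\sqrt{kmM^3/N}$, the set of survivors is

$$
K=\{\nu:\hat P(A)\ge(1-\lambda_\iota)P_\nu(A)-\eta\ \text{ for all }A\in\mathcal A\}.
$$

**Lemma 3 (Screening).** *There are universal constants $C_0,C_1$ such that the following hold with $\Delta=C_1\delta$.*

*(a) If $\mathcal E$ is independent of $(X_i,B_i)_{i\in S}$, then $\theta\in K$ with probability at least $1-1/(10s^2)$, whatever the outliers are.*

*(b) Suppose $\Delta\le1$ and $E\in\mathcal E$. Among any $M$ points of $K$ within distance $1$ of $E$, two have projections onto $E$ at distance at most $\Delta$.*

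*Proof.* (a) Using auxiliary randomness, construct i.i.d. $\mathrm{Bernoulli}(\lambda_\iota)$ variables $B_i'\ge B_i$ for $i\in S$. Then

$$
\hat P(A)\ge\frac1N\sum_{i\in S}(1-B_i')\mathbf 1\{X_i\in A\},
$$

and the right side is an empirical frequency with mean $(1-\lambda_\iota)P_\theta(A)$.

A regression comparison can be written as $\langle w,z_a-z_b\rangle(2y-\langle w,z_a+z_b\rangle)>0$. In both models, a cell is thus a fixed Boolean combination of at most $4M$ halfspaces in dimension at most $\dim E+1$. The cells for one $E$ have VC dimension at most $CkM^3$. Condition on $\mathcal E$, apply the uniform deviation bound, and take a union bound over its members.

(b) By (8), $(M\eta)^2\le CmM^5s^32^{-s}\delta^2\le C\delta^2$. Suppose all the projections were more than $\Delta$ apart. Their cells are disjoint, so Lemma 2 and the definition of $K$ would give

$$
\Psi\big(c\Delta\sqrt{\log M}\big)\le\Psi(t_\iota)(1+M\eta)\le\Psi(C\delta\sqrt s).
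$$

Since $\log M\ge s/100$, this is impossible for large $C_1$. ∎

The selections from $K$ made below can be taken measurable. Doubling $C_0$ ensures, by (2), that a fixed rational point arbitrarily close to $\theta$ survives on the event in (a). One can then search the rational points in a fixed order. An empty output list is replaced by $\{0\}$.

## IV. Error Analysis with Fixed Impact Factors

A single round recovers the upper bound (1) of [5]. The new part of the next theorem is the lower bound. Its adversary builds a decoy from the reliable observations, using the standard fact that a parameter and a posterior draw are exchangeable. The remaining observations then have to conceal only two hypotheses, whatever the dimension.

**Theorem 1 (Adaptive adversary).** *In both models, for all $n$, $d$ and $\lambda$,*

$$
\min\{1,R_{\rm ad}\}\asymp\min\{1,f(d)\}.
$$

*Proof.* For the upper bound we may assume that $f(d)$ is below a small constant. Run one round with $k=d$, $s=1$ and $\mathcal E=\{\mathbb R^d\}$. Here $M=2$. By Lemma 3, the set $K$ has diameter at most $C_1\sqrt{f(2d)}$ and contains $\theta$ with probability at least $0.9$. Output any point of $K$, and use $f(2d)\le2f(d)$.

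For the lower bound, let $\mathcal T=\{i:t_i^2<f(d)/2\}$. By (3), $|\mathcal T|\le2d/f(d)$. Put $\rho^2=\min\{1,f(d)\}/5000$, and draw $\theta$ uniformly from $\{\pm\rho/\sqrt d\}^d$.

The adversary leaves the observations in $\mathcal T$ unchanged. It draws $\theta'$ from the posterior law of $\theta$ given $X_{\mathcal T}$. By (2), neighboring vertices give laws of $X_{\mathcal T}$ with divergence $2|\mathcal T|\rho^2/d\le1/1250$, and hence total variation at most $1/50$. Lemma 1, applied to the estimator $\theta'$, gives

$$
\Pr(\|\theta-\theta'\|^2\ge\rho^2/20)\ge0.44. \tag{9}
$$

Consider the probability density

$$
q_{\theta,\theta'}=\frac{\max\{\pi_\theta,\pi_{\theta'}\}}{1+\mathrm{TV}(P_\theta,P_{\theta'})}.
$$

For $i\notin\mathcal T$, its denominator is at most $1+\rho\le1+t_i\le\Psi(t_i)$. Thus $q_{\theta,\theta'}\ge(1-\lambda_i)\pi_\theta$. The adversary draws outlier $i$ from the density $(q_{\theta,\theta'}-(1-\lambda_i)\pi_\theta)/\lambda_i$.

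Given $(\theta,\theta',X_{\mathcal T})$, the observations outside $\mathcal T$ are independent with density $q_{\theta,\theta'}$, which is symmetric in the two parameters. Therefore $(\theta,\theta',Z)$ and $(\theta',\theta,Z)$ have the same law. On the event in (9), any estimate has squared distance at least $\rho^2/80$ from one of the two parameters. By symmetry,

$$
\Pr(\|\hat\theta-\theta\|^2\ge\rho^2/80)\ge0.22>1/5.\qquad∎
$$

## V. Error Analysis with Time-Varying Impact Factors

An oblivious adversary cannot fit its decoys to the noise of other clients. A list produced in one round can therefore be tested on fresh clients at a cost governed by its length. This suggests the recursion

$$
V(0)=0,\qquad V(k)=\min_{s\in\{1,\dots,k\}}\left\{\frac{f(k2^s)}s+V(s-1)\right\}. \tag{10}
$$

We also use a nonrecursive expression. Put $T_0=1$ and $T_{l+1}=\lfloor T_l2^{T_l/2}\rfloor+1$, so that the sequence begins $1,2,5,29$. Define

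$$
h(k)=\min_{s\in\{1,\dots,k\}}\frac{f(k2^s)}s,\qquad
H_l=\max_{\substack{T_l\le k<T_{l+1}\\ k\le d}}h(k),\qquad
H=\sum_{l:\,T_l\le d}H_l. \tag{11}
$$

For $d\ge2$, the sum has $\Theta(\log^*d)$ terms, where $\log^*$ is the iterated logarithm.

**Lemma 4 (Comparison of rates).** *The function $V$ is nondecreasing, $V(k)\le2f(k)$, and $V(d)\le3H$.*

*Proof.* Let $s$ attain $V(k)$. If $s=k$, then $V(k)\ge V(k-1)$ directly. Otherwise $s$ is admissible for $k-1$, and the same inequality follows from the monotonicity of $f$. Taking $s=1$ gives the second claim.

Let $[a,b]$ be the range of $k$ in $H_l$, so that $b\le a2^{a/2}$. It suffices to show $V(b)\le3H_l+V(a-1)$. Let $s(k)$ attain $h(k)$. Whenever $k\in[a,b]$ and $s(k)\le a$, we have $V(k)\le H_l+V(a-1)$. This settles the case $s(b)\le a$.

Otherwise take the least $k\in[a,b]$ with $s=s(k)>a$. Then $k>a$ and $V(k-1)\le H_l+V(a-1)$. For $s'=\lceil s/2\rceil$ we have $b2^{s'}\le a2^{(a+s+1)/2}\le k2^s$. Hence

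$$
V(b)\le\frac{f(k2^s)}{s'}+V(s'-1)\le2H_l+V(k-1)\le3H_l+V(a-1).\qquad∎
$$

The number of rounds is unbounded, so we cannot lose a constant factor in each. The next lemma makes the squared errors add. As in convex aggregation [18], it allows the new candidates to be convex combinations of the old ones.

**Lemma 5 (Per-round increment).** *Let $\mathcal L$ be a list with $\log|\mathcal L|\le k$. Run a round in which $\mathcal E$ consists of all spans of $M$ points, each an average of $m$ elements of $\mathcal L$. Suppose $\Delta\le D\le1/2$. From $K$ and $\mathcal L$ one can construct a list $\mathcal L'$ with at most $(M-1)^2$ elements such that*

$$
\operatorname{dist}(\nu,\mathcal L')^2\le\operatorname{dist}(\nu,\mathcal L)^2+2\Delta^2+\frac{D^2}{4s^2}
$$

*for every $\nu\in K$ with $\operatorname{dist}(\nu,\mathcal L)\le D$.*

*Proof.* The family $\mathcal E$ has the permitted size. Let $K_D$ be the set of the points $\nu$ in question, and let $\nu^\circ$ be a nearest element of $\mathcal L$ to $\nu$.

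Given $M$ points of $K_D$, apply Lemma 3(b) to the span of their nearest elements. Two of those elements are within $2D+\Delta\le3D$ of each other. So $K_D$ splits into at most $M-1$ classes, in each of which all the $\nu^\circ$ lie in one ball of radius $3D$. Each class has diameter at most $8D$.

Fix a class. Let $\bar\nu$ be the projection of $\nu$ onto the convex hull of the elements of $\mathcal L$ in its ball. Then $\|\nu-\bar\nu\|\le\operatorname{dist}(\nu,\mathcal L)$. For $\nu,\mu$ in the class, put $\Gamma(\nu,\mu)=\langle\nu-\mu,\bar\nu-\bar\mu\rangle$. Projection onto a convex set satisfies $\Gamma(\nu,\mu)\ge\|\bar\nu-\bar\mu\|^2$. Moreover,

$$
2\Gamma(\nu,\mu)=\big(\|\nu-\bar\mu\|^2-\|\nu-\bar\nu\|^2\big)+\big(\|\mu-\bar\nu\|^2-\|\mu-\bar\mu\|^2\big), \tag{12}
$$

and both brackets are nonnegative.

Take any $M$ points of the class. By Maurey's lemma, each projection $\bar\nu$ is within $\zeta=3D/\sqrt m$ of an average $\tilde\nu$ of $m$ list elements. The span $E$ of these averages belongs to $\mathcal E$, and each of the $M$ points is within $D+\zeta\le1$ of it. By Lemma 3(b), two of the points satisfy $\|\Pi_E(\nu-\mu)\|\le\Delta$. For this pair,

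$$
\Gamma\le\langle\nu-\mu,\tilde\nu-\tilde\mu\rangle+16D\zeta\le\Delta(\sqrt\Gamma+2\zeta)+16D\zeta.
$$

Using $\Delta\sqrt\Gamma\le(\Delta^2+\Gamma)/2$ and $\Delta\le D$, we obtain

$$
\Gamma\le\Delta^2+36D\zeta=\Delta^2+\frac{D^2}{8s^2}. \tag{13}
$$

Choose a maximal family in the class such that every pair violates (13). It has at most $M-1$ members. Add their projections to $\mathcal L'$. Every point of the class satisfies (13) with some member, and (12) gives the claim. ∎

For the lower bound, we divide the coordinates into blocks of very different dimensions and conceal all the blocks at once. The following lemma shows that each client's corruption rate can pay for this.

**Lemma 6 (Corruption budget).** *There are $Y\ge H/3$ and integers $k_1<\dots<k_J\le d$ such that, with $h_j=h(k_j)$,*

$$
k_{j+1}\ge16^{k_j},\qquad \frac Y2\le\sum_jh_j\le Y,\qquad h_j\ge\frac Y{4\sqrt{k_j}}. \tag{14}
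$$

*Put $n_j=k_j/h_j$. Let $s_{ij}$ be the largest $s\in\{1,\dots,k_j\}$ with $2^{s+1}n_j\le i$, or $0$ if there is none. Then*

$$
\sum_j\sqrt{s_{ij}h_j}\le5t_i\quad\text{for all }i,\qquad\sum_{i:\,s_{ij}<k_j}4^{-s_{ij}}\le8n_j\quad\text{for all }j. \tag{15}
$$

*Proof.* Choose a residue class of $l$ modulo $3$ whose terms $H_l$ sum to $Y\ge H/3$. Take a maximizing $k$ for each of these terms.

If $k<T_{l+1}$, then $T_{l+3}\ge16^k$. For $l=0,1$ this follows from $T_3=29$ and $T_4>16^4$. For $l\ge2$ it follows from $T_{l+2}\ge8T_{l+1}$. The chosen integers therefore satisfy $\sum k^{-1/2}\le4/3$. Discarding those with $h(k)<Y/(4\sqrt k)$ loses at most $Y/3$, which proves (14).

Fix $i$. If $s=s_{ij}\ge1$, then

$$
sh_j\le f(k_j2^s)\le\frac{k_j2^s}i+t_i^2\le\frac{h_j}2+t_i^2.
$$

Hence $s_{ij}h_j\le2t_i^2$ for every $j$. Let $u$ be the largest index with $s_{iu}\ge1$. If there is none, or if $u\le2$, the first bound in (15) follows.

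Otherwise put $k=k_{u-1}$. We have $i\ge4n_u\ge4\cdot16^k/Y$ and $n_{u-1}\le4k^{3/2}/Y$. Thus $i/n_{u-1}\ge2^{k+1}$, and so $s_{i,u-1}=k$. It follows that

$$
2t_i^2\ge kh_{u-1}\ge\sqrt k\,Y/4\ge k_{u-2}Y.
$$

The terms with $j\le u-2$ sum to at most $\frac43\sqrt{k_{u-2}Y}\le\frac43\sqrt2\,t_i$. The other two terms add at most $2\sqrt2\,t_i$, for a total of at most $5t_i$.

Finally, $s_{ij}<k_j$ implies $4^{-s_{ij}}\le\min\{1,(4n_j/i)^2\}$. The sum over $i$ is at most the integral of this function over $(0,\infty)$, which is $8n_j$. ∎

**Lemma 7 (Simultaneous concealment).** *In both models, $R_{\rm ob}\ge c\min\{1,H\}$.*

*Proof.* Use the notation of Lemma 6, with $k_0=0$. Block $j$ consists of $d_j=k_j-k_{j-1}\ge k_j/2$ coordinates. For a small constant $\kappa\le1/400$, put

$$
\rho_j^2=\frac{\kappa h_j}{\max\{1,Y\}}.
$$

Draw the blocks $\theta_j$ independently and uniformly from $\{\pm\rho_j/\sqrt{d_j}\}^{d_j}$. Set any remaining coordinates to zero. Then $\|\theta\|^2\ge\kappa\min\{1,H\}/6$.

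Fix a client $i$, and put $r_j=3\sqrt{s_{ij}}$. Call block $j$ *open* if $s_{ij}=0$, *erased* if $s_{ij}=k_j$, and *masked* otherwise. We construct a function $U_{i,\theta}\ge\pi_\theta$ whose integral is at most $\Psi(t_i)$ and does not depend on the signs of $\theta$.

*Mean estimation.* Write $L_j=\exp(\langle x_j,\theta_j\rangle-\rho_j^2/2)$. Let $U_{i,\theta}(x)$ be $\varphi(x)$ times the product over blocks of

$$
\begin{cases}
L_j,&j\text{ open},\\
\max\{L_j,e^{\rho_jr_j}\},&j\text{ masked},\\
\exp(\rho_j\|x_j\|-\rho_j^2/2),&j\text{ erased}.
\end{cases}
$$

Each factor is at least $L_j$. The Gaussian mean of an open factor is $1$. That of a masked factor is at most $e^{\rho_jr_j}+\mathbb E(L_j-1)_+\le e^{\rho_j(r_j+1)}$, by (2). That of an erased factor is at most $e^{\rho_j\sqrt{d_j}}$, by Gaussian concentration.

*Regression.* Put

$$
u(w)=\sum_{\text{open}}\langle w_j,\theta_j\rangle,\qquad
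v(w)=\sum_{\text{masked}}\max\{\rho_jr_j,|\langle w_j,\theta_j\rangle|\}+\sum_{\text{erased}}\rho_j\|w_j\|,
$$

and let

$$
U_{i,\theta}(w,y)=\varphi(w)\,\varphi\big((|y-u(w)|-v(w))_+\big).
$$

This dominates $\pi_\theta$ because $|\langle w,\theta\rangle-u(w)|\le v(w)$. Its integral is $1+\sqrt{2/\pi}\,\mathbb Ev(w)$.

*Admissibility.* In both models the integral is independent of the signs, by symmetry. By (15),

$$
1\le\int U_{i,\theta}\le\Psi\Big(4\sum_j\rho_j\sqrt{s_{ij}}\Big)\le\Psi(20\sqrt\kappa\,t_i)\le\Psi(t_i).
$$

The normalized density $q_{i,\theta}$ therefore dominates $(1-\lambda_i)\pi_\theta$. An oblivious adversary can make it the density of $Z_i$.

*Information.* Let $\theta'$ differ from $\theta$ in one sign of block $j$, so that $\|\theta-\theta'\|^2\le8\rho_j^2/k_j$. If the block is erased, the two densities coincide. Otherwise, write $g$ for $x_j$ or $w_j$. The densities coincide outside the event

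$$
F=\{\max(|\langle g,\theta_j\rangle|,|\langle g,\theta'_j\rangle|)\ge\rho_jr_j\},
$$

which has standard Gaussian probability at most $4e^{-r_j^2/2}$.

In mean estimation the densities are products over blocks, and each normalizing constant is at least $1$. Hence

$$
\mathrm{Hel}^2\le\mathbb E\Big[\big(\sqrt{L_j}-\sqrt{L_j'}\big)^2\mathbf 1_F\Big]\le\tfrac14\mathbb E\big[\langle g,\theta_j-\theta_j'\rangle^2\max\{L_j,L_j'\}\mathbf 1_F\big].
$$

In regression, consider the map $(u,v)\mapsto\sqrt{\varphi((|\cdot-u|-v)_+)}$ into $L^2(\mathbb R)$, for $v\ge0$. Both partial derivatives have squared norm $\int(z/2)^2\varphi(z)\,dz=1/4$. The sign change moves one of $u,v$ by at most $|\langle g,\theta_j-\theta_j'\rangle|\mathbf 1_F$. So the same bound holds without the factor $\max\{L_j,L_j'\}$.

Since $\rho_j\le1$, Cauchy–Schwarz gives, in both models,

$$
\mathrm{Hel}^2(q_{i,\theta},q_{i,\theta'})\le C\frac{\rho_j^2}{k_j}e^{-r_j^2/4}\le C\frac{\rho_j^2}{k_j}4^{-s_{ij}}.
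$$

By (15), the sum over all clients is at most $C\rho_j^2n_j/k_j\le C\kappa$. For small $\kappa$, Lemma 1 applies and proves the claim. ∎

**Theorem 2 (Oblivious adversary).** *In both models, for all $n$, $d$ and $\lambda$,*

$$
\min\{1,R_{\rm ob}\}\asymp\min\{1,V(d)\}\asymp\min\{1,H\}.
$$

*Proof.* By Lemmas 4 and 7, it remains to show that $R_{\rm ob}\le4C_1^2V(d)$ whenever $V(d)\le\min\{1/8,1/(16C_1^2)\}$.

Unrolling (10) gives rounds $(k_j,s_j)$, $j=1,\dots,L$, with

$$
k_1=d,\qquad k_{j+1}=s_j-1,\qquad s_L=1,\qquad\sum_j\delta_j^2=V(d).
$$

The $s_j$ are distinct. The sets $S_j$ can therefore be chosen disjoint: allocate them in increasing order of $\iota_j$, and note that the total demand up to and including round $j$ is at most $\iota_j\sum_{s\ge1}1/(2s^2)<\iota_j$. Round $j$ uses the impact factors $p_i^{(j)}=\mathbf 1\{i\in S_j\}/|S_j|$.

Put $D^2=4C_1^2V(d)$, so that $\Delta_j\le D\le1/2$. In the first round take $\mathcal E=\{\mathbb R^d\}$, and let $\mathcal L_1$ be a maximal subset of $K$ with pairwise distances greater than $\Delta_1$. It has at most $M_1-1$ elements by Lemma 3(b). In each later round, obtain $\mathcal L_j$ from $\mathcal L_{j-1}$ by Lemma 5. The size condition holds because

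$$
\log|\mathcal L_j|\le2\log\lfloor e^{s_j/100}\rfloor\le s_j-1.
$$

In particular, $\mathcal L_L$ is a single point, which we output.

The adversary is oblivious and the $S_j$ are disjoint, so $\mathcal L_{j-1}$ is independent of $(X_i,B_i)_{i\in S_j}$. This is the only use of obliviousness. By Lemma 3(a), $\theta$ survives every round except with probability at most $\sum_s1/(10s^2)<1/5$. On that event, induction with Lemma 5 gives

$$
\operatorname{dist}(\theta,\mathcal L_j)^2\le\sum_{l\le j}\left(2\Delta_l^2+\frac{D^2}{4s_l^2}\right)\le\left(\frac12+\frac{\pi^2}{24}\right)D^2\le D^2.
$$

This bound also supplies the distance hypothesis for the next round. At $j=L$ it proves the theorem. ∎

## VI. Results for Three Scenarios

We now evaluate the two rates analytically. Assume throughout that $d\ge2$ and $f(d)\le c_0$, for a sufficiently small universal constant $c_0$. Then $R_{\rm ad}\asymp f(d)$ and $R_{\rm ob}\asymp V(d)\asymp H$.

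### A. The Largest Possible Separation

**Corollary 1.** *We have $R_{\rm ad}/R_{\rm ob}\le C\min\{\sqrt d,\log(n/d)\}$.*

*Proof.* We use $H\ge h(k)$ for two values of $k$.

First take $k=\lceil\sqrt d\rceil$. If $k2^s\ge d$, then $f(k2^s)/s\ge f(d)/k$. Otherwise $f(k2^s)/s\ge k2^sf(d)/(sd)\ge kf(d)/d$. Hence $H\ge f(d)/(2\sqrt d)$.

Next take $k=d$, and put $s_0=4+2\log_2(n/d)$. For $s\le s_0$ we have $f(d2^s)/s\ge f(d)/s_0$. For $s>s_0$ we have $f(d2^s)/s\ge d2^s/(ns)\ge1$. Hence $H\ge f(d)/s_0$. Since $n/d\ge1/c_0$, the claim follows. ∎

### B. Explicit Rates

**Table I. Minimax squared errors, up to universal constants**

| Scenario | Corruption profile | $R_{\rm ad}$ | $R_{\rm ob}$ |
|---|---|---|---|
| 1 | $\lambda_i=\lambda$ | $d/n+\lambda^2$ | $d/n+\lambda^2$ |
| 2 | $n_0=\lceil d/c_0\rceil$ clean clients, the rest with $t_i^2=d/n_0$ | $d/n_0$ | $\dfrac{d/n_0}{\min\{\sqrt d,\log(n/d)\}}$ |
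| 3 | $t_i^2=\varepsilon^2\max\{0,\log(\varepsilon^2i)\}$ | $\varepsilon^2\log d$ | $\varepsilon^2\log^*d$ |

1) *Identical clients.* Here $f(d)\asymp d/n+\lambda^2$. Also $H\ge h(1)\ge\lambda^2$ and $H\ge h(d)\ge d/n$. Both theorems recover the classical rate.

2) *A clean core and an unreliable crowd.* Let $n\ge2n_0$. We have $f(d)=d/n_0$. Choose $s=\lfloor\min\{\sqrt d,\log_2(n/n_0)\}\rfloor$. By (10) and Lemma 4,

$$
V(d)\le\frac1s\left(\frac{d2^s}n+\frac d{n_0}\right)+\frac{2s}{n_0}\le\frac{4f(d)}s.
$$

Corollary 1 gives the matching lower bound, so that corollary is sharp. Two rounds suffice: the crowd produces a list, and the clean clients resolve it.

3) *Slowly declining reliability.* Let $0<\varepsilon\le1$ and $n\ge4d^2/\varepsilon^2$. Minimizing $q/x+\log x$ over $x>0$ gives $f(q)\ge\varepsilon^2(1+\log q)$. For $1\le q\le2d^2$, the index $i=\lceil q/\varepsilon^2\rceil$ gives $f(q)\le\varepsilon^2(1+\log(2q))$. Thus $f(d)\asymp\varepsilon^2\log d$.

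The lower estimate gives $h(k)\ge\varepsilon^2\log2$. The upper estimate with $s=\max\{1,\lceil\log_2k\rceil\}$ gives $h(k)\le4\varepsilon^2$. Every term of (11) therefore has order $\varepsilon^2$, and $H\asymp\varepsilon^2\log^*d$. In particular, the sum in (11) cannot be replaced by its largest term.

## VII. Conclusion

We determined the minimax squared error of Gaussian mean estimation and linear regression under arbitrary known corruption rates. The bounds are tight up to universal constants wherever the error is below a constant, which removes the factor $\sqrt d$ left in [5]. Fixed impact factors are optimal against an adversary that sees the clean data. Against an oblivious adversary, time-varying impact factors attain the optimal rate (10), which can be smaller by a factor of order $\sqrt d$. Our estimators use the known covariance and noise level and are not computationally efficient. Which of these gains can be obtained in polynomial time remains open.
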